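# Parametric analysis of setup cost in the seasonal lot-sizing model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the economic lot-sizing problem without speculative motives when the data repeat every $N$ periods (a year) and the long-run average cost is minimized. We ask how many stability regions are met when all setup costs vary by the same amount. Over a horizon of $T$ periods there are at most $T$. We show that in the seasonal problem the number of regions with at least one setup per year is $\Theta(N^2)$ in the worst case. Every region has a frequency of $k$ setups per $y$ years with $k\le N$. For every $N$ there is an instance with stationary costs and nearly constant, but exponentially large, integer demands in which all frequencies with $y\le k\le N/2$ occur. The regions with at least one setup per year can always be computed with $O(N^2\log N)$ arithmetic operations. For general Monge lot costs we determine their maximum number exactly.

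*Keywords:* Economic lot-sizing; Seasonal demand; Parametric analysis; Stability; Farey fractions

## 1. Introduction

The dynamic lot-size model of Wagner and Whitin [1] has a finite horizon of $T$ periods. Van Hoesel and Wagelmans [2] examined how its solution responds to a common change in the setup costs, provided that there are no speculative motives to hold inventory. They showed that the number of setups may be changed one at a time, and that the value function, which has at most $T$ linear pieces, can be found in $O(T^2)$ time. When the data are seasonal, it is natural to drop the horizon and minimize the long-run average cost. Graves and Orlin [3] formulated this as a minimum cost-to-time ratio circuit problem and showed that a periodic policy is optimal; see also Aggarwal and Park [4]. These papers treat fixed costs.

Here we ask what becomes of the stability regions of [2] in the seasonal problem. Suppose that a year has $N$ periods and that at least one setup per year is made on average. If optimal plans repeated annually, there would be at most $N$ regions. We prove that there can be quadratically many, even with stationary costs and almost constant demand. With $\varphi$ denoting Euler's function and

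$$\Phi(n)=\varphi(1)+\dots+\varphi(n)\sim 3n^2/\pi^2,$$

the maximum number lies between $\Phi(\lfloor N/2\rfloor)$ and $\Phi(N)$. We also compute all these regions in $O(N^2\log N)$ time, which is within a logarithmic factor of their worst-case number. As far as we know, neither their number nor their joint computation has been studied before.

Section 2 defines the model and gives two preliminary results. Section 3 develops the parametric procedure and describes how the optimal frequency of setups changes. Section 4 applies it to the computation of the stability regions and then counts them. Open questions are collected in Section 5.

## 2. The seasonal lot-sizing problem without speculative motives

Periods are indexed by the integers, and backlogging is not allowed. The following data are non-negative and have period $N\ge2$:

- $d_t$: the demand in period $t$,
- $p_t$: the unit production cost in period $t$,
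- $f_t$: the setup cost in period $t$,
- $h_t$: the unit holding cost in period $t$.

Neither the demands nor the holding costs are all zero. The absence of speculative motives means that $\bar h_t\equiv h_t+p_t-p_{t+1}\ge0$ for all $t$.

As usual, production takes place only when the inventory is zero. Consecutive setups in periods $i<j$ then define a *lot* $(i,j)$ of *length* $j-i$. Leaving out the terms $p_td_t$, which are the same for all plans, its cost is

$$w(i,j)=f_i+\sum_{t=i}^{j-1}d_t\sum_{s=i}^{t-1}\bar h_s .$$

These costs satisfy

$$w(i+N,j+N)=w(i,j),\tag{1}$$

$$w(i,j')+w(i',j)\le w(i,j)+w(i',j')\quad\text{for } i\le i'<j'\le j,\tag{2}$$

$$w(i,j)/(j-i)\to\infty\quad\text{as } j-i\to\infty.\tag{3}$$

We call any $w$ with these three properties *Monge lot costs*. Sections 2, 3 and 4.1 use nothing else. Running times count arithmetic operations and comparisons.

A *cyclic plan of type* $(k,y)$, where $k$ and $y$ are positive integers, is an increasing sequence $(t_r)_{r\in\mathbb Z}$ of setup periods with $t_{r+k}=t_r+yN$. Its *frequency* is $k/y$ setups per year. It is *simple* if $t_1,\dots,t_k$ are distinct modulo $N$, in which case $k\le N$. We add a real parameter $\lambda$ to every setup cost, so the plan costs

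$$\frac1y\Big(\sum_{r=1}^k w(t_r,t_{r+1})+k\lambda\Big)$$

per year. The *value function* $V(\lambda)$ is the minimum of this expression over all cyclic plans. We write $V_L(\lambda)$ for the minimum over those whose lots have length at most $L$.

**Lemma 1.** *The values $V(\lambda)$ and $V_L(\lambda)$ are attained by simple plans. On any bounded interval, $V$ is the minimum of finitely many linear functions and equals $V_L$ for all sufficiently large $L$.*

**Proof.** A plan that is not simple can be cut at two congruent setup periods into two cyclic plans with smaller $k$. Its cost per year is a weighted mean of theirs, so simple plans suffice.

One repetition of a simple plan with longest lot length $\ell$ covers at most $N\ell$ periods. By (1) and (3), $w$ is bounded below and the cost per year of such a plan tends to infinity with $\ell$, uniformly for bounded $\lambda$. Up to shifts by whole years, only finitely many simple plans remain. □

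A *stability region* is a maximal non-degenerate interval on which $V$ is linear. In its interior, every optimal cyclic plan has frequency equal to the slope of $V$. We call this slope the frequency of the region. Since $V$ is concave, different regions have different frequencies.

The next lemma gives an explicit choice of $L$.

**Lemma 2.** *Let $Y$ be a positive integer and $L=(Y+1)N$. If $V_L(\lambda)$ is attained by a plan of frequency at least $1/Y$, then $V(\lambda)=V_L(\lambda)$.*

**Proof.** Put $g=V_L(\lambda)$. Regard the lots of length at most $L$ as arcs between residues modulo $N$, with weights $w(i,j)+\lambda-g(j-i)/N$. No cycle has negative weight. Hence there is an $N$-periodic function $\pi$ such that

$$\rho(i,j)\equiv w(i,j)+\lambda-g(j-i)/N+\pi(i)-\pi(j)$$

is non-negative for $j-i\le L$. It vanishes on the lots of the given plan, and one of these has length at most $YN$.

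If $j-i>L$, some shift $(i',j')$ of that lot by whole years satisfies $i<i'\le i+N$ and $j'\le i+L<j$. Because $\rho$ satisfies (2), we get $\rho(i,j)\ge\rho(i,j')+\rho(i',j)$. By induction on the length, $\rho\ge0$ for all lots. Therefore every cyclic plan costs at least $g$ per year. □

## 3. Parametric analysis

Fix $L\ge2$. We determine $V_L$ by pivoting in a grid network on a torus. The idea of representing Monge costs by a planar grid is known [5], and so is pivoting in parametric shortest path problems [6]. The use of a dynamic tree to hold the arcs whose reduced costs change comes from planar graph algorithms [7,8]. What we exploit here is that each node needs to be pivoted at most once over the whole range of $\lambda$.

Define the vectors

$$a=(0,1),\qquad b=(-1,0),\qquad U=(N,N),\qquad W=(-L,-1).$$

The *nodes* of the network are the points of $\mathbb Z^2$ modulo the lattice generated by $U$ and $W$. There are $\nu=N(L-1)$ of them. Each node $v$ has an *$a$-arc* to $v+a$ and a *$b$-arc* to $v+b$.

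Each node has a representative $(i,j)$ with $1\le j-i\le L-1$, unique up to multiples of $U$. The $a$-arc leaving it costs $w(i,j+1)-w(i,j)$, and the $b$-arc costs $0$. If $j=i+1$, we speak of a *setup node* and add $w(i,i+1)$ to both costs. There are $N$ setup nodes. The arc costs are denoted by $c$ and do not depend on $\lambda$.

A closed walk has *type* $(k,y)$ if its steps add up to $kW+yU$. Since

$$kW+yU=(yN-k)\,a+(kL-yN)\,b,$$

such a walk has $yN-k$ $a$-arcs and $kL-yN$ $b$-arcs.

**Lemma 3.** *The setup nodes on a closed walk of type $(k,y)$ define a cyclic plan of type $(k,y)$ with lots of length at most $L$. The total cost of its $k$ lots is at most the cost of the walk. Every cyclic plan with lots of length at most $L$ arises from a walk for which equality holds.*

**Proof.** Every arc raises the second coordinate minus the first by one. So a walk meets a setup node once every $L-1$ arcs.

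Suppose that it leaves $(i,i+1)$ and that $j-i-1$ of the next $L-1$ arcs are $a$-arcs. Here $j-i$ can be any of $1,\dots,L$. The walk arrives at $(j-L,j)$, which represents the setup node $(j,j+1)$, and its displacement is $W+(j-i)(1,1)$. This part of the walk costs

$$w(i,i+1)+\sum_{t=i+1}^{j-1}\big(w(i_t,t+1)-w(i_t,t)\big)$$

for certain $i_t\le i$. By (2) this is at least $w(i,j)$, with equality when the $a$-arcs come first. Adding over the $k$ parts proves the lemma. □

For a function $\delta$ on the arcs, let $\delta_a(v)$ and $\delta_b(v)$ be its values on the $a$-arc and the $b$-arc *entering* $v$. Let $\bar\delta_a$ and $\bar\delta_b$ be their averages over all nodes. We call $\delta$ *balanced* if

$$\delta_a(v)+\delta_b(v-a)=\delta_b(v)+\delta_a(v-b)\quad\text{for all }v.\tag{4}$$

For such a function we put

$$\lambda(\delta)=L\bar\delta_b-\bar\delta_a,\qquad g(\delta)=N(\bar\delta_b-\bar\delta_a).$$

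**Lemma 4.** *The sum of a balanced function $\delta$ along a closed walk of type $(k,y)$ is $k\lambda(\delta)-yg(\delta)$.*

**Proof.** Lift $\delta$ to the grid $\mathbb Z^2$. By (4), the two paths around any unit square have equal sums. Hence there is a function $\psi$ on $\mathbb Z^2$ whose increments along the arcs are given by $\delta$.

For $z\in\mathbb Z^2$, the difference $\psi(v+z)-\psi(v)$ depends only on the node represented by $v$. Let $A(z)$ be its average over the nodes. Then $A$ is additive, with $A(a)=\bar\delta_a$ and $A(b)=\bar\delta_b$.

If $z=kW+yU$, the difference does not change when $v$ moves along an arc, so it equals $A(z)$. The sum along the walk is therefore $(yN-k)\bar\delta_a+(kL-yN)\bar\delta_b$, as claimed. □

A *state* consists of reduced costs $r\ge0$ on the arcs and a marking of each node as an *$a$-node* or a *$b$-node*. We require that

- $r-c$ is balanced;
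- $r_a(v)=0$ at every $a$-node, and $r_b(v)=0$ at every $b$-node.

The arcs in the second condition are called *marked*. Each node has exactly one marked entering arc, so a cycle of marked arcs can be found by tracing them backwards.

**Lemma 5.** *In any state, let $\lambda=\lambda(r-c)$ and $g=g(r-c)$. Then $V_L(\lambda)=g$, and every cycle of marked arcs defines a simple plan that attains this value.*

**Proof.** By Lemma 4, the reduced cost of a closed walk of type $(k,y)$ is its cost plus $k\lambda-yg$. This is non-negative for all closed walks and zero for a cycle of marked arcs. Now apply Lemma 3. The plan is simple because a cycle visits no setup node twice. □

To move from one state to another, define the *successor* of a node by $\sigma(v)=v+a$ for an $a$-node and $\sigma(v)=v+b$ for a $b$-node. Let $Z$ be any cycle of $\sigma$. It is also a cycle of the network. Put $\delta^Z_a(v)=-1$ for the $b$-nodes of $Z$ and $\delta^Z_b(v)=1$ for the $a$-nodes of $Z$. On all other arcs let $\delta^Z$ be zero.

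**Lemma 6.** *If $Z$ has type $(k,y)$, then $\delta^Z$ is balanced and vanishes on the marked arcs, and $\lambda(\delta^Z)=y$ and $g(\delta^Z)=k$.*

**Proof.** Clearly $\delta^Z$ vanishes on the marked arcs. The quantity $\delta^Z_b(v)-\delta^Z_a(v)$ is $1$ on $Z$ and $0$ elsewhere. The quantity $\delta^Z_b(v-a)-\delta^Z_a(v-b)$ counts the nodes of $Z$ whose successor is $v$, so it takes the same values. This proves (4).

Finally, $Z$ has $yN-k$ $a$-nodes and $kL-yN$ $b$-nodes. Thus $\bar\delta^Z_a=-(kL-yN)/\nu$ and $\bar\delta^Z_b=(yN-k)/\nu$. Substitution gives the stated values. □

The procedure starts with all nodes marked $b$ and with $r_b=0$. The balance condition then reads

$$r_a(v)-r_a(v-b)=c_a(v)+c_b(v-a)-c_b(v)-c_a(v-b).$$

Since $a=Lb-W$, the nodes are $0,b,2b,\dots,(\nu-1)b$. The right-hand sides sum to zero, so we can solve for $r_a$ in $O(\nu)$ time. Adding a constant makes $r_a$ non-negative. We then repeat the following steps.

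1. Choose a cycle $Z$ of $\sigma$, and let $(k,y)$ be its type. Stop if it has no $b$-node.
2. Find a $b$-node $v$ of $Z$ for which $\theta=r_a(v)$ is smallest.
3. Replace $r$ by $r+\theta\delta^Z$, and mark $v$ as an $a$-node.

By Lemma 6, $r+\theta'\delta^Z$ with the old marking is a state for every $\theta'\in[0,\theta]$. Lemma 5 then shows that $V_L$ is linear with slope $k/y$ on $[\lambda,\lambda+\theta y]$, where $\lambda$ belongs to the state before the iteration. At the end $r_a(v)=0$, so the new marking also gives a state.

In the first iteration $Z$ has only $b$-nodes, and $\theta'$ may be arbitrarily negative. When the procedure stops, $\theta'$ may be arbitrarily large. Hence the intervals cover the real line. No $a$-node ever becomes a $b$-node again, so step 3 is executed at most $\nu$ times.

Our first theorem is the seasonal counterpart of the result in [2] that setups can be added or removed one at a time.

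**Theorem 1.** *Let $\lambda$ be a breakpoint of $V$. There are fractions $k_0/y_0>\dots>k_u/y_u$, starting with the slope to the left of $\lambda$ and ending with the slope to its right, such that each is the frequency of a simple plan that is optimal for $\lambda$, and*

$$k_sy_{s+1}-k_{s+1}y_s=1\qquad(0\le s<u).$$

**Proof.** By Lemma 1 we may choose $L$ such that $V=V_L$ near $\lambda$. Consider an iteration in which $Z$ has type $(k,y)$. By Lemmas 4 and 6, the sum of $\delta^Z$ along a cycle of type $(k',y')$ is $k'y-y'k$.

Before the iteration, $\delta^Z$ vanishes on the marked arcs. So every marked cycle has frequency $k/y$.

After the iteration, the only marked arc on which $\delta^Z$ is non-zero is the $a$-arc entering $v$, where it equals $-1$. A marked cycle therefore has $ky'-k'y\in\{0,1\}$. In the first case the frequency is unchanged. In the second case it decreases, and both fractions are in lowest terms.

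Take the successive markings whose intervals contain $\lambda$, and omit repeated frequencies. Lemma 5 supplies the plans. □

Thus the optimal frequency may be assumed to pass through Farey neighbours. A similar decomposition into unimodular sectors is used by Delecroix et al. [9] for undirected graphs on the torus.

We now turn to the implementation. The dynamic trees of Sleator and Tarjan [10] maintain a forest of rooted trees on $\nu$ nodes under linking and cutting. They can find the root of a node, find the smallest key on the path to the root, and add a constant to all keys on that path. With a standard augmentation they also count the nodes of either mark on the path. Each operation takes $O(\log\nu)$ amortized time.

Store every component of $\sigma$ as a tree with parent function $\sigma$, rooted at a node $z$ of its cycle. That cycle is then the tree path from $\sigma(z)$ to $z$. Give a $b$-node the key $r_a$ and an $a$-node the key $\infty$. The values $r_b$ are never needed. A constant number of operations yields $v$, $\theta$ and the numbers of $a$-nodes and $b$-nodes of $Z$, hence $k$ and $y$, and updates the keys.

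It remains to change $\sigma(v)$. If $v\ne z$, cut $v$ from its parent. Now $\sigma(z)$ is in the tree rooted at $v$, and we link $z$ to $\sigma(z)$. In either case $v$ is the root of the whole component. Change its mark and key. If its new successor lies in another tree, link $v$ to it.

For each node we record the value of $\lambda$ at which it became an $a$-node. From these numbers we can recover the marking for any $\lambda$, and hence a marked cycle. We have proved the following.

**Theorem 2.** *Given the costs of the lots of length at most $L$, all pieces of $V_L$ can be determined in $O(NL\log(NL))$ time. Afterwards, a plan that attains $V_L(\lambda)$ can be produced for any given $\lambda$ in $O(NL)$ time.*

## 4. Algorithms and bounds for the stability regions

As $\lambda\to\infty$ the frequency tends to zero through infinitely many regions. We therefore consider the regions whose frequency is above a given bound, mainly those with at least one setup per year.

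### 4.1. Computing the stability regions

The method of Eisner and Severance [11] constructs a value function by solving at least one non-parametric problem for each piece. By Theorem 4 below, this approach would take cubic time in the worst case even if every such problem were solved in linear time.

Nishida [12] treats parametric minimum cycle means in general digraphs. Delecroix et al. [9] compute the polygon that describes the shortest cycles in all homology classes of an undirected graph on the torus. Their time bound is $O(\nu^2\log\log\nu)$ for a graph of size $\nu$, and our directed network has order $N^2$ nodes. The procedure of Section 3 is almost linear in its size.

**Theorem 3.** *For every positive integer $Y$, all stability regions with frequency at least $1/Y$, together with their frequencies, can be computed in $O(YN^2\log(YN))$ time. For general Monge lot costs it is assumed that $w$ can be evaluated in constant time.*

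**Proof.** Take $L=(Y+1)N$. In the lot-sizing model of Section 2, the required values of $w$ are tabulated in $O(NL)$ time. Compute $V_L$ by Theorem 2.

The first piece of $V_L$ has slope $N$, and the last has slope $N/L<1/Y$. Let $\lambda^*$ be the right endpoint of the last piece with slope at least $1/Y$. By Lemma 2, $V=V_L$ on $(-\infty,\lambda^*]$. Since $V\le V_L$ everywhere, the slope of $V$ immediately to the right of $\lambda^*$ is less than $1/Y$. Hence the required regions are the pieces of $V_L$ up to $\lambda^*$. □

### 4.2. The number of stability regions

Richter [13] studied the stability regions of the finite-horizon model with stationary costs. For continuous periodic variational problems of a related kind, it is well known that the optimal frequency can lock at rational values and form a devil's staircase [14]. In our discrete model the staircase is finite on bounded intervals, and the question is how many steps it can have.

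By Lemma 1, the frequency $k/y$ of a region, in lowest terms, has $k\le N$. So *at most $\Phi(N)$ regions have frequency at least one*. The difficulty is to realize quadratically many of these fractions in one instance. Our instance has only the $N$ demands at its disposal.

We need a lemma on maps of the integers. For $q=1$, let $x_1,\dots,x_N$ be $0,1,\dots,N-1$. For $q=2$, list the even numbers among these in increasing order, followed by the odd ones in increasing order. Let $A_s$ be the set of integers congruent modulo $N$ to one of $x_1,\dots,x_s$. For both values of $q$, and whether $N$ is even or odd,

$$u\in A_s\ \text{ and }\ u+q\notin A_s\quad\Longrightarrow\quad u+q\equiv x_{s+1}\pmod N.\tag{5}$$

Given a positive integer $m$, define for $s=0,\dots,N$

$$F_s(u)=\begin{cases}u+m+1&\text{if }u\in A_s,\\ u+m&\text{otherwise.}\end{cases}$$

These maps are non-decreasing and satisfy $F_s(u+N)=F_s(u)+N$. Powers of $F_s$ denote iterates.

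**Lemma 7.** *Let $k$ and $y$ be positive integers with $m\le yN/k\le m+1$ and $qk\le N$. Then $F_s^k(u)=u+yN$ for some $s$ and $u$.*

**Proof.** Suppose not, and put $H_s(u)=F_s^k(u)-yN$. For fixed $s$, the sign of $H_s(u)-u$ does not depend on $u$. Indeed, if $H_s(u)>u$ and $H_s(u')<u'$, we may assume by periodicity that $u<u'$. The iterates of $H_s$ starting from $u$ are then non-decreasing and bounded by $u'$, so they reach a fixed point.

The sign is negative for $s=0$ and positive for $s=N$. Hence there is an $s$ with $F_s^k(u)<F_{s+1}^k(u)$ for all $u$. The two maps differ only at integers congruent to $x=x_{s+1}$. Therefore, for every $u$, one of $u,F_s(u),\dots,F_s^{k-1}(u)$ is congruent to $x$. Define

$$J_0=\{x\},\qquad J_{r+1}=\{u:\ u\not\equiv x \pmod N,\ F_s(u)\in J_r\}.$$

By considering the first iterate congruent to $x$, we see that $J_0\cup\dots\cup J_{k-1}$ meets every residue class.

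We claim that each $J_r$ is contained in a set of $q$ consecutive integers. Suppose that $J_r\subseteq\{v,\dots,v+q-1\}$. Then $J_{r+1}\subseteq\{u,\dots,u+q\}$, where $u=v-m-1$. If $u\in J_{r+1}$, then $u\in A_s$. If $u+q\in J_{r+1}$, then $u+q\notin A_s$ and $u+q\not\equiv x$. By (5) these cannot both happen, and the claim follows by induction.

Consequently $N\le1+q(k-1)$. Together with $qk\le N$, this forces $q=1$ and $k=N$. But then $y$ is $m$ or $m+1$, so $F_0$ or $F_N$ has the required property. This is a contradiction. □

We can now describe the instance. Put $n=\lfloor N/2\rfloor$ and $M=10N^5$. Let $S$ be the $N$-periodic sequence with $S_{2x}=M^x$ for $x=1,\dots,n$ and $S_t=0$ in the other periods of the year. For an integer $D\ge M^{n+1}$, take

$$d_t=D+S_{t+1}-S_t,\qquad h_t=1,\qquad p_t=f_t=0.\tag{6}$$

Thus $\lambda$ is the stationary setup cost. The demands are positive integers, and their ratios tend to one as $D$ grows. For $D=M^{n+1}$ they have $O(N\log N)$ bits.

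**Theorem 4.** *In instance (6), every fraction $k/y$ with $1\le y\le k\le N/2$ is the frequency of a stability region that contains positive setup costs. Hence, for every $N\ge2$, the maximum number of stability regions with at least one setup per year lies between $\Phi(\lfloor N/2\rfloor)$ and $\Phi(N)$.*

**Proof.** Choose $m\in\{1,\dots,N-1\}$ with $m\le yN/k\le m+1$. For $\tau=0,\dots,n$, let $B_\tau$ be the set of integers congruent to one of $2\tau+2,2\tau+4,\dots,2n$. It contains no two consecutive integers. We have $S_t\ge M^{\tau+1}$ on $B_\tau$, and $S_t\le M^\tau$ elsewhere. Call a cyclic plan *$\tau$-regular* if all its lots have length $m$ or $m+1$ and none of its setups lies in $B_\tau$.

We first find a $\tau$ and a $\tau$-regular plan $Q$ of type $(k,y)$ whose frequency is either the largest or the smallest among the $\tau$-regular plans. Apply Lemma 7 with $q=2$ to obtain $s$. Translating $A_s$ conjugates $F_s$ by a translation, so the conclusion of the lemma also holds for the map $F$ defined by any translate of $A_s$.

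- If $s\le n$, the residues of $A_s$ form a progression with difference two and $s$ terms. Put $\tau=n-s$, and translate $A_s$ to $B_\tau-m$. Then $F(u)$ is the smallest integer outside $B_\tau$ that is at least $u+m$.
- If $s>n$, the residues outside $A_s$ form such a progression with $N-s\le n$ terms. Put $\tau=n-(N-s)$, and translate the complement of $A_s$ to $B_\tau-m-1$. Then $F(u)$ is the largest integer outside $B_\tau$ that is at most $u+m+1$.

In both cases, the orbit given by Lemma 7 extends periodically to a $\tau$-regular plan $Q$ of type $(k,y)$. In the first case, every $\tau$-regular plan satisfies $t_{r+1}\ge F(t_r)$. Since $F$ is non-decreasing and commutes with shifts by $N$, the frequency of such a plan is at most $k/y$. In the second case $t_{r+1}\le F(t_r)$, and the frequency is at least $k/y$.

Next we choose the setup cost

$$\lambda=Dm(m+1)/2+\mu,$$

where $\mu=-2N^3M^\tau$ in the first case and $\mu=2N^3M^\tau$ in the second. Note that $\lambda>0$. For a lot of length $\ell=j-i$, summation by parts gives

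$$w(i,j)=\sum_{t=i}^{j-1}(t-i)d_t=\frac{D\ell(\ell-1)}2+\ell S_j-\sum_{t=i+1}^{j}S_t .$$

Therefore

$$w(i,j)+\lambda=\Big[\frac{D(\ell-m)(\ell-m-1)}2+\ell S_j+\mu\Big]+\Big[Dm\ell-\sum_{t=i+1}^jS_t\Big].\tag{7}$$

The second bracket contributes the same cost per period to every cyclic plan. Let $\Psi$ denote the cost per period due to the first. Its first two terms are non-negative, and the first vanishes exactly when $\ell\in\{m,m+1\}$. In particular,

$$\Psi(Q)\le M^\tau+\frac{\mu k}{yN}\le(1+2N^3)M^\tau.\tag{8}$$

Let $Q'$ be a simple plan of type $(k',y')$ with $k'/y'\ne k/y$. We show that $\Psi(Q')>\Psi(Q)$.

Suppose first that $Q'$ is $\tau$-regular. Its lots have length at most $N$, so $y'\le k'\le N$. By the choice of the sign of $\mu$,

$$\mu\Big(\frac{k'}{y'}-\frac ky\Big)\ge\frac{|\mu|}{yy'}\ge\frac{|\mu|}{N^2}.$$

Hence

$$\Psi(Q')\ge\frac{\mu k'}{y'N}\ge\frac{\mu k}{yN}+2M^\tau>\Psi(Q).$$

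Now suppose that $Q'$ is not $\tau$-regular, and let $\ell^*$ be its longest lot length. One repetition covers at most $N\ell^*$ periods. There are three possibilities.

- If $\ell^*\ge m+2$, the first term in (7) is at least $D(\ell^*-m)/2\ge D\ell^*/(m+2)$ for that lot. It contributes at least $D/(N(m+2))$ to $\Psi$.
- If $\ell^*\le m+1$ and some lot is shorter than $m$, the first term contributes at least $D/(N(m+1))$.
- Otherwise all lengths are $m$ or $m+1$, and some setup lies in $B_\tau$. The second term contributes at least $mM^{\tau+1}/(N(m+1))$.

Each of these amounts is at least $M^{\tau+1}/(2N^2)=5N^3M^\tau$. The term $\mu$ contributes at least $-|\mu|$. Thus $\Psi(Q')\ge3N^3M^\tau$, which exceeds the bound in (8).

It follows that every optimal simple plan for $\lambda$ has frequency $k/y$. By Lemma 1, $V$ has slope $k/y$ in a neighbourhood of $\lambda$. There are $\Phi(n)$ distinct fractions of the stated form, and the upper bound was noted above. □

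For weekly data ($N=52$), the maximum number of regions with at least one setup per year is therefore between 212 and 830. In instance (6) there is, for example, an interval of setup costs on which every optimal cyclic plan makes 26 setups per 25 years. None of these plans repeats in fewer than 25 years.

### 4.3. An exact count for Monge lot costs

The upper bound $\Phi(N)$ uses only (1) and (3). Our last result shows that property (2) cannot improve it.

**Theorem 5.** *For every $N\ge2$ there are Monge lot costs for which every fraction $k/y$ with $1\le y\le k\le N$ is the frequency of a stability region. The maximum number of regions with at least one setup per year is therefore exactly $\Phi(N)$ in this class.*

**Proof.** Let $M=10N^5$ again, and put

$$w(i,j)=M^{E(i,j)},\qquad E(i,j)=(j-i)N+(i\bmod N).$$

Properties (1) and (3) are clear. A longer lot has a larger exponent, which gives (2).

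Choose $m$ as in the preceding proof and apply Lemma 7 with $q=1$. This gives an $s$ and a plan $Q$ of type $(k,y)$ that follows $F_s$. With $e=(m+1)N+s$, the integer $F_s(u)$ is the largest $j$ for which $E(u,j)<e$. Take $\lambda=2N^3M^{e-1}$. The cost per period of $Q$ is at most

$$M^{e-1}+\frac{\lambda k}{yN}\le(1+2N^3)M^{e-1}.$$

Let $Q'$ be a simple plan of type $(k',y')$ with a different frequency. If all its exponents are below $e$, then it satisfies $t_{r+1}\le F_s(t_r)$. Hence $k'/y'>k/y$ and $y'\le k'\le N$. Its cost per period is then at least $\lambda k/(yN)+2M^{e-1}$.

Otherwise, let $E\ge e$ be its largest exponent. This belongs to a longest lot, say of length $\ell$. We also have $E\ge\ell N\ge e+\ell-m-2$ whenever $\ell>m+2$. Whether or not $\ell>m+2$, the cost per period is thus at least

$$\frac{M^E}{N\ell}\ge\frac{M^e}{N(m+2)}\ge5N^3M^{e-1}.$$

In both cases $Q'$ costs more than $Q$, and Lemma 1 completes the proof. □

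## 5. Concluding remarks

In the seasonal model without speculative motives, the optimal frequency moves through Farey neighbours as the setup costs change. The range with at least one setup per year contains $\Theta(N^2)$ stability regions in the worst case, and all of them can be found in $O(N^2\log N)$ time.

Two questions remain open. For linear production and holding costs, our bounds on the number of regions differ asymptotically by a factor of four, and we do not know the correct constant. Moreover, instance (6) relies on demands with many significant digits. It would be interesting to know whether the number can still be quadratic when the demands are integers bounded by a polynomial in $N$, or when they follow a sinusoidal pattern.
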